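# The Price of an Unknown Horizon in Location Models with Polytopal Step Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized maximum likelihood (NML) distribution minimizes the worst-case log-loss regret when the horizon is given. Watanabe and Roos (2015) proved that in the multinomial model, every horizon-independent strategy asymptotically falls short of it by a positive amount. That amount can be made arbitrarily small. We exhibit compact parametric models in which it must diverge, and we determine how fast. They are the location families on the $d$-dimensional torus whose density is constant on a convex polytope $K$ and is multiplied by $e^{-\lambda}$ outside it. For uniform distributions ($\lambda=\infty$), we characterize the achievable excess regrets by a Kraft-type inequality. The least excess achievable at all horizons up to $N$ is $(1-1/h)\{\ln\ln N+(q-1)\ln\ln\ln N\}+O(1)$, where $h$ is the Helly number of the translates of $K$ and $q$ is an associated multiplicity. For $0<\lambda<\infty$, the least excess has order $\sqrt{\ln\ln N}$, and we find the leading constant when $K$ is centrally symmetric or a simplex.

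**Keywords:** on-line learning, normalized maximum likelihood, horizon-independent strategy, non-regular model, Helly number

## 1. Introduction

For a given sample size $n$, the normalized maximum likelihood (NML) distribution has the smallest worst-case log-loss regret of any prediction strategy (Shtarkov, 1987). Its predictions usually depend on the horizon $n$. Among one-dimensional exponential families there are essentially three exceptions (Bartlett et al., 2013). A strategy that is not told the horizon therefore incurs some *excess regret* over NML.

Watanabe and Roos (2015) showed that in the multinomial model this excess cannot tend to zero, and they asked for precise results in other model classes. Their theorem cannot be strengthened to a gap common to all strategies, since the limiting excess can be brought below any $\varepsilon>0$. At the other extreme, suppose that doubling the horizon raises the minimax regret by a bounded amount, as is usual in parametric models. Then a mixture over the horizons $1,2,4,\dots$ has excess at most $(1+o(1))\ln\ln n$. (Section 5.3 recalls both facts.) This leaves open which rates occur in between, and which features of a model decide the rate.

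The cost of an unknown horizon has been studied for bounded losses (Luo and Schapire, 2014; Harvey et al., 2020) and for estimation (Kirichenko and Grünwald, 2020). The closest quantitative result we know is due to Corenflos (2026). In a Gaussian testing problem with a composite null, he shows that e-processes lose a fractional multiple of $\ln\ln n$ in expected log-growth relative to fixed-horizon e-variables. For smooth families and a known horizon, Takeuchi and Barron (2024) attain asymptotic minimax regret by mixing over a slightly enlarged family. To our knowledge, the excess regret of horizon-independent strategies has not been determined for densities with moving jumps, of which the uniform distribution on $[\theta,\theta+1]$ is the textbook example.

We study the translates, on a torus, of a two-valued density whose higher value is taken on a convex polytope $K$. The parameter space is compact and has no boundary. Even so, our main theorem (Theorem 3) implies that the excess regret of *every* horizon-independent strategy tends to infinity. Theorem 6 constructs strategies that complement this lower bound. For uniform distributions the two bounds agree up to an additive constant, and the leading term is $(1-1/h)\ln\ln n$, where $h$ is the Helly number of the translates of $K$. If the log-density has a finite jump $\lambda$, the order drops to $\sqrt{\ln\ln n}$. For centrally symmetric $K$ in dimension $d$, the leading term is then $\sqrt{d\lambda\ln\ln n}$ (Corollary 7).

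The mechanism is visible for an interval. If $r_n$ is the sample range divided by the length of the interval, the ratio of NML to the uniform Bayes mixture is $1/\{n(1-r_n)\}$. This ratio keeps fluctuating and is occasionally very large. In contrast, the ratio of a horizon-independent strategy to the same mixture is a nonnegative supermartingale, so it is almost surely bounded.

Several ingredients have earlier sources. Iterated-logarithm laws for extreme order statistics go back to Kiefer (1972) and Robbins and Siegmund (1972). Controlling likelihood ratios through their square roots is a standard method of Ibragimov and Has'minskii (1981). Our volume estimates are related to work on intersections of random translates (Visonà, 2023) and on small cells of hyperplane tessellations (Bonnet, 2018). Adding low-weight components to a Bayes mixture to cover exceptional sequences is the idea of Xie and Barron (2000), and taking them from outside the model is that of Takeuchi and Barron (2024).

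## 2. Preliminaries

Identify the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $[-1/2,1/2)^d$. Let $K\subset(-1/4,1/4)^d$ be a convex polytope with nonempty interior and $M$ facets,

$$K=\{y: s_i(y)\ge0,\ i=1,\dots,M\},\qquad s_i(y)=s_i(0)+v_i\cdot y,$$

where $v_i$ is the inward unit normal of the $i$th facet. For $0<\lambda\le\infty$, consider the model

$$p(x^n|\theta)=\prod_{t=1}^n f(x_t-\theta),\qquad f(y)=\begin{cases}\alpha,& y\in K,\\ \alpha e^{-\lambda},& y\notin K,\end{cases}\tag{1}$$

where $x_t,\theta\in\mathbb T$ and $\alpha$ normalizes $f$. The size of $K$ rules out wrapping around: for $y\in K$ and $z\in[-1/2,1/2)^d$,

$$y-z\in K \pmod{\mathbb Z^d}\iff v_i\cdot z\le s_i(y)\ \text{ for all } i.\tag{2}$$

Write $\hat p(x^n)=\max_\theta p(x^n|\theta)$. The NML density is $p^{(n)}_{\rm NML}=\hat p/C_n$, where $C_n=\int\hat p(x^n)\,dx^n$, and the minimax regret is $\ln C_n$. A strategy $g$ is a sequence of probability densities on $\mathbb T^n$, $n\ge1$. It is *horizon-independent* if $g(x^n)=\int g(x^{n+1})\,dx_{n+1}$ for all $n$. Its excess regret is

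$$\rho_n(g)=\sup_{x^n:\,\hat p(x^n)>0}\ln\frac{\hat p(x^n)}{g(x^n)}-\ln C_n\ \ge0.$$

Asymptotic minimaxity means $\rho_n(g)\to0$. We group the horizons into the sets $H_j=\{n\in\mathbb N:2^{j-1}<n\le2^j\}$, $j\ge0$.

The uniform Bayes mixture is $p_B(x^n)=\int_{\mathbb T}p(x^n|\theta)\,d\theta$. It is the density of the sequence $x_t=\theta+y_t$, where $\theta$ is uniform and $y_1,y_2,\dots$ are independent draws from $f$, independent of $\theta$. All probabilities below refer to this experiment. We have

$$p_B(x^n)=p(x^n|\theta)Z(y^n)\le\hat p(x^n)Z(y^n),\qquad Z(y^n)=\int_{\mathbb T}\prod_{t=1}^n\frac{f(y_t-z)}{f(y_t)}\,dz.\tag{3}$$

The letters $c$ and $C$ denote positive constants that depend only on $K$ and $\lambda$ and may change from line to line. The symbol $C_n$ always denotes the NML normalizer. We use the convention $\infty\cdot0=0$. The following lemma is proved in Appendix A.

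**Lemma 1** *For the model in (1), $cn^d\le C_n\le Cn^d$ for all $n\ge1$.*

We next define the geometric quantities in our results. A *circuit* is an inclusion-minimal nonempty set $I\subset\{1,\dots,M\}$ such that

$$\sum_{i\in I}\xi^I_iv_i=0\quad\text{for some }\xi_i^I>0\text{ with }\sum_{i\in I}\xi^I_i=1.\tag{4}$$

By minimality, the coefficients are unique and the normals in $I$ span a space of dimension $|I|-1$.

Let $h$ be the largest size of a circuit, so that $2\le h\le d+1$. Let $q$ be the largest number of circuits of size $h$ whose spans form a direct sum. A cube has $(h,q)=(2,d)$ and a simplex has $(h,q)=(d+1,1)$. By a theorem of Boltyanski, $h$ is the Helly number of the translates of $K$ (see Boltyanski et al., 1997). That is, it is the least integer such that a finite family of translates has a common point whenever every subfamily of at most $h$ members does. The proofs use only the definition by circuits.

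For $\lambda=\infty$, put

$$\pi_-(u)=\pi_+(u)=(1+u)^{q-1}\exp\Big(-\frac{h}{h-1}\,u\Big).\tag{5}$$

For $\lambda<\infty$, put

$$\pi_-(u)=\exp\Big(-\frac{\{u+D\ln(2+u)\}^2}{\kappa_-\lambda}\Big),\qquad \pi_+(u)=\exp\Big(-\frac{u^2}{\kappa_+\lambda}\Big).\tag{6}$$

Here $D$ is a sufficiently large constant depending on $K$ and $\lambda$, and

$$(\kappa_-,\kappa_+)=\begin{cases}(d,\ d)&\text{if $K$ is centrally symmetric},\\ \big(\tfrac{2d}{d+1},\ \tfrac{2d}{d+1}\big)&\text{if $K$ is a simplex},\\ (1,\ d)&\text{otherwise}.\end{cases}$$

Set $\pi_\pm(\infty)=0$. In all cases,

$$\pi_\pm(u)\le Ce^{-u}\quad\text{and}\quad\pi_\pm(u')\le C\pi_\pm(u)\qquad(u'\ge u\ge0).\tag{7}$$

## 3. Unachievability of Bounded Excess Regret

Our main result is a constraint, analogous to Kraft's inequality, on the excess regrets of one strategy at different horizons. It rests on the following estimate of how often $Z$ is unusually small, which is proved in Appendix B.

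**Lemma 2** *For every $A\ge0$ there are constants $c$, $C$ and $D$, which may also depend on $A$, such that*

$$\Pr\big(k^dZ(y^k)\le e^{-u-A}\big)\ge c\,\pi_-(u)$$

*for all $u\ge0$ and all integers $k\ge C(1+u)$.*

**Theorem 3** *For the model in (1), every horizon-independent strategy $g$ and every choice of horizons $n_j\in H_j$ satisfy*

$$\sum_{j\ge0}\pi_-\big(\rho_{n_j}(g)\big)\le C.\tag{8}$$

*The constant depends neither on $g$ nor on the horizons.*

**Proof** We apply Lemma 2 with a constant $A$ that is fixed at the end. Put $u_j=\rho_{n_j}(g)$ and $k_j=\lfloor n_j/2\rfloor$. An index that violates the condition $k_j\ge C(1+u_j)$ has $u_j\ge c2^j-C$. By (7), such indices contribute a bounded amount to (8), and we discard them.

For each remaining index, let $Y_j$ be the block formed by the last $k_j$ of the variables $y_1,\dots,y_{n_j}$, and define

$$E_j=\{k_j^dZ(Y_j)\le e^{-u_j-A}\}.$$

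By Lemma 2, it suffices to prove that $\sum_{j\in\mathcal J}\Pr(E_j)\le1$ for every finite set $\mathcal J$ of remaining indices of the same parity.

Suppose that this sum exceeds one. Since $n_{j+2}>2n_j$, the blocks indexed by $\mathcal J$ are disjoint and the events $E_j$ are independent. Hence at least one of them occurs with probability greater than $1-1/e>1/2$.

Let $\mathcal F_j$ be the $\sigma$-field generated by the blocks $Y_{j'}$ with $j'\in\mathcal J$ and $j'\ge j$. The event that $j$ is the largest index in $\mathcal J$ for which $E_j$ occurs belongs to $\mathcal F_j$. The variables preceding $Y_j$ are independent of $\mathcal F_j$, and $\mathbb E[f(y_t-z)/f(y_t)]\le1$ for every $z$. Therefore

$$\mathbb E[Z(y^{n_j})\mid\mathcal F_j]\le Z(Y_j).$$

By Markov's inequality, $Z(y^{n_j})\le2Z(Y_j)$ with conditional probability at least $1/2$. Summing over the possible largest indices, we find that with probability at least $1/4$, some $j\in\mathcal J$ satisfies

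$$Z(y^{n_j})\le2k_j^{-d}e^{-u_j-A}.$$

For such a $j$, the definition of $u_j$, (3), Lemma 1 and $k_j\ge n_j/3$ give

$$\frac{g(x^{n_j})}{p_B(x^{n_j})}\ge\frac{e^{-u_j}}{C_{n_j}Z(y^{n_j})}\ge\frac{e^Ak_j^d}{2C_{n_j}}\ge c_*e^A,$$

where $c_*>0$ does not depend on $A$.

By horizon-independence, $G_n=g(x^n)/p_B(x^n)$ is a nonnegative supermartingale for the filtration of $x_1,x_2,\dots$, with mean at most one. Ville's inequality states that such a process satisfies $\Pr(\sup_nG_n\ge a)\le1/a$ for all $a>0$ (Ville, 1939). Choosing $A$ with $c_*e^A>4$ gives a contradiction. ■

The proof uses only sequences sampled from the model itself. The theorem therefore remains true if the supremum in $\rho_n(g)$ is replaced by an essential supremum.

## 4. Achievability via Boundary-Weighted Mixtures

The mixture $p_B$ does poorly when observations close to the boundary of the fitted polytope make the likelihood peak unusually narrow. We supplement it with mixtures that reward such observations.

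Fix $j\ge0$ and put $\ell=2^{-j-2}$. Let $\psi=(\psi_1,\dots,\psi_M)$ consist of bounded measurable functions $\psi_i:\mathbb R\to[1,\infty)$ that equal one outside $[-2,2]$. For $y\in[-1/2,1/2)^d$, define

$$F(y)=\begin{cases}\alpha\prod_i\psi_i(s_i(y)/\ell)&\text{if }s_i(y)\ge-\ell\text{ for all }i,\\ f(y)&\text{otherwise},\end{cases}$$

and let

$$g_{j,\psi}(x^n)=\Big(\int_{\mathbb T} F\Big)^{-n}\int_{\mathbb T}\prod_{t=1}^nF(x_t-\theta)\,d\theta.$$

This is a Bayes mixture defined for all $n$, so it is horizon-independent.

Given $x^n$ with $\hat p(x^n)>0$ and a maximizer $\hat\theta$ of the likelihood, call $t$ *covered* if $x_t-\hat\theta\in K$. For covered $t$, put $\sigma_{it}=s_i(x_t-\hat\theta)/\ell\ge0$. Below, pairs $(i,t)$ range over all facets $i$ and all covered $t$. The next lemma is proved in Appendix C.

**Lemma 4** *For $n\in H_j$ and any maximizer $\hat\theta$,*

$$\frac{p_B(x^n)}{p^{(n)}_{\rm NML}(x^n)}\ge c\int_{|z|\le1}\exp\big(-\lambda\,\#\{(i,t):v_i\cdot z>\sigma_{it}\}\big)\,dz,\tag{9}$$

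$$\frac{g_{j,\psi}(x^n)}{p^{(n)}_{\rm NML}(x^n)}\ge e^{-C\Gamma}\int_{|z|\le1}\prod_{(i,t)}\psi_i(\sigma_{it}-v_i\cdot z)\,dz,\tag{10}$$

*where $\Gamma=\sum_i\int_{-2}^2\psi_i(s)\,ds+\ell\prod_i\sup\psi_i$.*

The following lemma shows that a small total weight on these mixtures covers every sequence on which $p_B$ fails. It is proved in Appendix D, where the functions $\psi_i$ and the weights are given explicitly.

**Lemma 5** *Let $u$ be an integer with $1\le u\le\lceil2\ln(j+2)\rceil$. There is a finite nonnegative combination $\mu_{j,u}$ of mixtures $g_{j,\psi}$, of total weight at most $C\pi_+(u)$, such that*

$$p_B(x^n)+\mu_{j,u}(x^n)\ge c\,e^{-u}\,p^{(n)}_{\rm NML}(x^n)$$

*for all $n\in H_j$ and all $x^n$.*

**Theorem 6** *For the model in (1), let $u_j\in[0,\infty]$, $j\ge0$, satisfy $S=\sum_j\pi_+(u_j)<\infty$. Then there is a horizon-independent strategy $g$ such that*

$$\rho_n(g)\le u_j+\ln(1+S)+C\qquad\text{for all }j\ge0\text{ and }n\in H_j.$$

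**Proof** Put $u_j'=\min\{\lfloor u_j\rfloor+1,\ \lceil2\ln(j+2)\rceil\}$. By (7),

$$\pi_+(u'_j)\le C\pi_+(u_j)+C(j+2)^{-2}.$$

Thus $p_B+\sum_j\mu_{j,u_j'}$ has total weight at most $C(1+S)$. Dividing by the total weight gives a horizon-independent strategy $g$. For $n\in H_j$, Lemma 5 yields

$$g(x^n)\ge\frac{c\,e^{-u'_j}}{1+S}\,p^{(n)}_{\rm NML}(x^n),$$

and the claim follows from $u'_j\le u_j+1$. ■

For uniform distributions we have $\pi_-=\pi_+$, so the two theorems give an exact criterion. A horizon-independent strategy with $\rho_n(g)\le u_j+O(1)$ for all $j$ and $n\in H_j$ exists if and only if

$$\sum_j(1+u_j)^{q-1}e^{-hu_j/(h-1)}<\infty.\tag{11}$$

## 5. The Price of Horizon-Independence

We now convert the two theorems into growth rates, list examples, and compare the rates with the two extremes mentioned in the introduction.

### 5.1 Growth Rates

Let $\Delta_N=\inf_g\max_{n\le N}\rho_n(g)$, where $g$ ranges over horizon-independent strategies.

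**Corollary 7** *For the model in (1), every horizon-independent strategy satisfies $\rho_n(g)\to\infty$. Moreover, the following hold as $N\to\infty$.*

*(a) If $\lambda=\infty$, then*

$$\Delta_N=\Big(1-\frac1h\Big)\big\{\ln\ln N+(q-1)\ln\ln\ln N\big\}+O(1).$$

*The minimum of $\limsup_n\rho_n(g)/\ln\ln n$ over horizon-independent $g$ is $1-1/h$.*

*(b) If $\lambda<\infty$, then*

$$\sqrt{\kappa_-\lambda\ln\ln N}-O(\ln\ln\ln N)\le\Delta_N\le\sqrt{\kappa_+\lambda\ln\ln N}+O(1).$$

*If $K$ is centrally symmetric or a simplex, the minimum of $\limsup_n\rho_n(g)/\sqrt{\ln\ln n}$ over horizon-independent $g$ is $\sqrt{\kappa_+\lambda}$.*

**Proof** Let $n_j$ minimize $\rho_n(g)$ over $H_j$. The terms of (8) tend to zero, and $\pi_-$ is positive and continuous on $[0,\infty)$. Hence $\rho_{n_j}(g)\to\infty$.

The set $\{1,\dots,N\}$ meets $T=\lceil\log_2N\rceil+1$ of the sets $H_j$. If $\max_{n\le N}\rho_n(g)\le u$, then (7) and (8) give $T\pi_-(u)\le C$. Conversely, choose $u$ with $T\pi_+(u)=1$. Theorem 6, with $u_j=u$ for $j<T$ and $u_j=\infty$ otherwise, gives $\Delta_N\le u+C$. Solving these two relations for $u$, with $\ln T=\ln\ln N+O(1)$, yields the bounds on $\Delta_N$.

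A limit superior below the stated value would make the series in (8) diverge. The stated value is attained by applying Theorem 6 with $\pi_+(u_j)=1/(j\ln^2j)$ for large $j$. ■

### 5.2 Examples

Table 1 gives $\Delta_N$ for four shapes. The minimax regret is $d\ln n+O(1)$ for every shape and every $\lambda$, so the price of an unknown horizon separates models that the leading term of the minimax regret does not.

| $K$ | $\lambda=\infty$, up to $O(1)$ | $\lambda<\infty$, up to $O(\ln\ln\ln N)$ |
|---|---|---|
| Interval | $\frac12\ln\ln N$ | $\sqrt{\lambda\ln\ln N}$ |
| Regular hexagon | $\frac23\ln\ln N$ | $\sqrt{2\lambda\ln\ln N}$ |
| $d$-cube | $\frac12\ln\ln N+\frac{d-1}2\ln\ln\ln N$ | $\sqrt{d\lambda\ln\ln N}$ |
| $d$-simplex | $\frac d{d+1}\ln\ln N$ | $\sqrt{\frac{2d}{d+1}\lambda\ln\ln N}$ |

Table 1: The least excess regret achievable simultaneously at all horizons up to $N$.

The results for $\lambda=\infty$ also hold for the uniform distributions on $\theta+K$ in $\mathbb R^d$, with $\theta$ in a compact set $\Theta$ that has nonempty interior. After rescaling, this is a submodel of (1). If $m$ translates of $\Theta$ cover $\mathbb T$, the two NML normalizers differ by a factor of at most $m$. A strategy for (1) therefore serves the submodel with additional excess at most $\ln m$. Conversely, take a strategy for the submodel, reduce it modulo $\mathbb Z^d$, and average its $m$ translates. The result serves (1) with additional excess at most $\ln m$. In particular, the price for the uniform distributions on $[\theta,\theta+1]$, $0\le\theta\le1$, is $\frac12\ln\ln N+O(1)$.

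These prices are specific to individual-sequence regret. For expected regret, $p_B$ is a Bayes rule with constant risk on the torus, so it is exactly minimax at every horizon (cf. Liang and Barron, 2004).

### 5.3 Comparison with the Multinomial Model and with Doubling

In the multinomial model, follow the boundary modification of Xie and Barron (2000), but with a fixed weight. Give weight $1-\varepsilon$ to the Jeffreys mixture and weight $\varepsilon$ to the Dirichlet$(1/4,\dots,1/4)$ mixture. The excess of the first is bounded, and it tends to zero when all counts tend to infinity (Watanabe and Roos, 2015, Lemma 1 and Equation (9)). If some count stays bounded, Stirling's formula shows that the ratio of the second mixture to the first diverges. Hence $\limsup_n\rho_n\le-\ln(1-\varepsilon)$, and no divergent lower bound can hold in that model.

Now consider any i.i.d. model with $C_{2n}=O(C_n)$. For $n\in H_j$, the marginal of $p_{\rm NML}^{(2^j)}$ at $x^n$ is at least $\hat p(x^n)/C_{2^j}$. Extend these NML distributions arbitrarily beyond their horizons and mix them with weights proportional to $e^{-u_j}$. This familiar construction has excess $u_j+O(1)$ whenever $\sum_je^{-u_j}<\infty$, so the coefficient of $\ln\ln n$ never needs to exceed one.

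By (11), a strictly smaller coefficient is achievable for every polytope. The simplices show that no coefficient below one is valid in all dimensions.

## 6. Conclusions

The impossibility theorem of Watanabe and Roos has a divergent counterpart in compact location models with polytopal step densities. For uniform distributions, a single summability condition describes the achievable excess regrets, and its exponent is set by a Helly number. For a finite jump, the price has order $\sqrt{\ln\ln N}$.

When the jump is finite and $K$ is neither centrally symmetric nor a simplex, we have only bounded the leading constant between $\sqrt\lambda$ and $\sqrt{d\lambda}$. Determining it, and treating convex bodies with curved boundaries, remain open.

## Appendix A. Proof of Lemma 1

**Proof** Let $z\in[-1/2,1/2)^d$. On a chord of $K$ of length $L$ parallel to $z$, the points $y$ with $y-z\notin K$ have total length $\min(L,|z|)\ge L|z|/\sqrt d$. Integrating over the chords gives

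$$1-\int\sqrt{f(y)f(y-z)}\,dy=\frac12\int\big(\sqrt{f(y)}-\sqrt{f(y-z)}\big)^2dy\ge c|z|.$$

Partition $\mathbb T$ into $k^d$ cubes $Q$ of side $1/k$ with centers $z_Q$, and let $f_Q(y)=\sup_{z\in Q}f(y-z)$. This function is at most $\alpha$. It equals $f(y-z_Q)$ outside the $(\sqrt d/k)$-neighborhood of the boundary of $z_Q+K$, which has volume at most $C/k$. Thus

$$\int f_Q\le1+\frac Ck,\qquad\int\sqrt{ff_Q}\le1-c|z_Q|+\frac Ck.$$

With $k=n$, the first inequality gives $C_n\le\sum_Q(\int f_Q)^n\le Cn^d$.

For $k/2\le k'\le k$, define $\Lambda=\sum_Q\prod_{t=1}^{k'}f_Q(y_t)/f(y_t)$. By subadditivity of the square root and the second inequality,

$$\mathbb E\sqrt\Lambda\le\sum_Q\Big(\int\sqrt{ff_Q}\Big)^{k'}\le\sum_Qe^{C-ck|z_Q|}\le C.\tag{12}$$

Take $k=k'=n$. Then $Z(y^n)\le n^{-d}\Lambda$, so (3), Jensen's inequality and (12) give

$$C_n\ge\mathbb E\frac{\hat p(x^n)}{p_B(x^n)}\ge n^d\,\mathbb E\frac1\Lambda\ge\frac{n^d}{(\mathbb E\sqrt\Lambda)^2}\ge cn^d.$$

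■

## Appendix B. Proof of Lemma 2

**Proof** We first bound the probability that observations fall at prescribed depths below the facets.

Choose a closed $(d-1)$-dimensional ball in the relative interior of each facet; for $d=1$, take the facet itself. Erect on it an inward right prism of height $1/k$. For $k\ge C$ the prisms are disjoint and lie in $K$. Fix $\gamma>0$, depending only on the model. For an integer $m\ge0$, let *layer* $(i,m)$ be the part of the $i$th prism where

$$e^{-\gamma(m+1)}<k\,s_i(y)\le e^{-\gamma m}.$$

Its probability under $f$ is at least $ce^{-\gamma m}/k$.

For a finite set $\mathcal A$ of layers, let $E_{\mathcal A}$ be the event that each layer in $\mathcal A$ contains exactly one of $y_1,\dots,y_k$ and that the prisms contain no others. Different sets $\mathcal A$ give disjoint events. Define

$$\Phi(\mathcal A)=\sup_Q\int_Q\exp\big(-\lambda\,\#\{(i,m)\in\mathcal A:v_i\cdot z>e^{-\gamma m}\}\big)\,dz,$$

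where $Q$ ranges over the translates of the unit cube in $\mathbb R^d$. We claim that for $k\ge C+2|\mathcal A|$,

$$\Pr\big(E_{\mathcal A}\cap\{k^dZ(y^k)\le C\Phi(\mathcal A)\}\big)\ge c^{1+|\mathcal A|}\exp\Big(-\gamma\sum_{(i,m)\in\mathcal A}m\Big).\tag{13}$$

There are at least $(k/2)^{|\mathcal A|}$ ways to assign distinct observations to the layers in $\mathcal A$. Fix one. The other $k'\ge k/2$ observations avoid the prisms with probability at least $(1-C/k)^k\ge c$. By (12) and Markov's inequality, with probability at least $c/2$ they avoid the prisms and their statistic $\Lambda$ is at most $C$.

Split the integral in (3) over the cubes of side $1/k$. This bounds $Z(y^k)$ by $\Lambda$ times the largest integral, over one cube, of the likelihood ratio of the assigned observations. By (2) and rescaling, that integral is at most $k^{-d}\Phi(\mathcal A)$. Multiplying the probabilities and summing over the assignments proves (13).

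*Uniform distributions.* Let $\lambda=\infty$ and $\gamma=1$. Take circuits $I_1,\dots,I_q$ of size $h$ whose spans form a direct sum. For nonnegative integers $m_1,\dots,m_q$ with sum $m$, let

$$\mathcal A=\{(i,m_l):i\in I_l,\ 1\le l\le q\}.$$

The integrand of $\Phi(\mathcal A)$ vanishes unless $v_i\cdot z\le e^{-m_l}$ for all $l$ and $i\in I_l$. By (4), these inequalities force $|v_i\cdot z|\le Ce^{-m_l}$. Taking $h-1$ normals from each circuit gives a linearly independent family, so $\Phi(\mathcal A)\le Ce^{-(h-1)m}$.

Summing (13) over the $\binom{m+q-1}{q-1}$ choices of $(m_1,\dots,m_q)$ gives

$$\Pr\big(k^dZ(y^k)\le Ce^{-(h-1)m}\big)\ge c(1+m)^{q-1}e^{-hm}.$$

The lemma follows by taking $m=\lceil(u+A+C)/(h-1)\rceil$.

*Finite jump, general $K$.* Since $K$ is bounded, the origin is interior to the convex hull of the normals. Steinitz's theorem states that a point interior to the convex hull of a subset of $\mathbb R^d$ is interior to the convex hull of at most $2d$ of its points. We can therefore select $M'\le2d$ facets for which $\max_iv_i\cdot z\ge c_1|z|$ for all $z$, with $c_1>0$. For a simplex, $M'=d+1$.

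Let $\gamma=\lambda/d$ and $m\ge1$, and let $\mathcal A$ consist of the layers $0,\dots,m-1$ of each selected facet. Consider the region where exactly $b$ of the numbers $1,e^{-\gamma},\dots,e^{-\gamma(m-1)}$ are less than $c_1|z|$. There the integrand of $\Phi(\mathcal A)$ is at most $e^{-\lambda b}$. For $b<m$, the region has volume at most $Ce^{-\lambda(m-b)}$. For $b=m$, its intersection with $Q$ has volume at most one. Hence

$$\Phi(\mathcal A)\le Cme^{-\lambda m},\qquad\gamma\sum_{(i,m')\in\mathcal A}m'\le\frac{M'\lambda m^2}{2d}.\tag{14}$$

*Finite jump, centrally symmetric $K$.* In this case we instead select $d$ pairs of opposite facets with linearly independent normal directions. Let $\gamma=\lambda$, and again use the layers $0,\dots,m-1$ of each selected facet. In the coordinates $v_i\cdot z$, one for each pair, the integrand factorizes and $Q$ lies in a box of bounded side. The preceding computation, in dimension one, applies to each factor and gives

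$$\Phi(\mathcal A)\le C(me^{-\lambda m})^d,\qquad\gamma\sum_{(i,m')\in\mathcal A}m'\le d\lambda m^2.\tag{15}$$

Put $w=\lambda m$ in (14) and $w=d\lambda m$ in (15). In each of the cases defining $\kappa_-$, (13) becomes

$$\Pr\big(k^dZ(y^k)\le C(1+w)^de^{-w}\big)\ge\exp\Big(-\frac{w^2}{\kappa_-\lambda}-Cw\Big).$$

Take the least $m\ge1$ for which $C(1+w)^de^{-w}\le e^{-u-A}$. Then $w\le u+C\ln(2+u)$ and $|\mathcal A|\le C(1+u)$. For $D$ large enough, the right-hand side is at least $\pi_-(u)$. ■

## Appendix C. Proof of Lemma 4

**Proof** In both mixtures, restrict the integral to $\theta=\hat\theta+\ell z$ with $|z|\le1$. Lemma 1 gives $C_n\ell^d\ge c$ for $n\in H_j$. Since $F\ge f\ge\alpha e^{-\lambda}$, an uncovered observation contributes at least its factor in $\hat p(x^n)$.

Under $f$, (2) shows that a covered observation loses a factor $e^{-\lambda}$ only if $v_i\cdot z>\sigma_{it}$ for some $i$. This proves (9).

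Under $F$, a covered observation contributes $\alpha\prod_i\psi_i(\sigma_{it}-v_i\cdot z)$. This is because $x_t-\hat\theta-\ell z$ stays in the fundamental cube and satisfies $s_i\ge-\ell$ for all $i$.

It remains to bound the normalizer. Outside the slabs $\{|s_i|\le2\ell\}$ we have $F=f$. At points that lie only in the $i$th slab, $F\le\alpha\psi_i(s_i/\ell)$, so these points contribute at most $C\ell\int_{-2}^2\psi_i$ to the integral. Within the fundamental cube, two slabs intersect in volume at most $C\ell^2$. This includes parallel slabs, which are disjoint unless $\ell\ge c$. Consequently $\int F\le1+C\ell\Gamma$.

Since $n\ell\le1/4$, we obtain $(\int F)^n\le e^{C\Gamma}$. Constant factors can be absorbed in the exponent because $\Gamma\ge1$, and (10) follows. ■

## Appendix D. Proof of Lemma 5

**Proof** We may assume $\hat p(x^n)>0$. The restriction on $u$ ensures that

$$\ell e^{Mu}\le C.\tag{16}$$

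### D.1 Uniform Distributions

For a set $J$ of facets, let $\operatorname{rk}J$ be the dimension of the span of its normals, and let $\nu(J)=|J|-\operatorname{rk}J$. A *chain* is a sequence $J_1\supseteq\dots\supseteq J_u$ of possibly empty unions of circuits. For a chain, define

$$a_i=\#\{k:i\in J_k\},\qquad R=\sum_k\operatorname{rk}J_k,\qquad\nu=\sum_k\nu(J_k)=\sum_ia_i-R.$$

Associate with the chain the functions $\psi_i$ that equal $e^{a_i}$ on $[-2e^{-a_i},2e^{-a_i}]$ and one elsewhere. By (16), $\Gamma\le8M+\ell e^{Mu}\le C$. We take

$$\mu_{j,u}=\sum_{\text{chains with }R\ge u}e^{-u-\nu}\,g_{j,\psi}.$$

*Step 1: the total weight.* Build a nonempty union of circuits $J$ by adding one circuit at a time, each containing a new index. A circuit with $k$ new indices raises the rank by at most $k-1\le h-1$, since one new normal lies in the span of the other members of the circuit. It therefore raises $\nu$ by at least one. Thus

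$$\epsilon(J)=\nu(J)-\frac{\operatorname{rk}J}{h-1}\ge0.$$

Call $J$ *tight* if $\epsilon(J)=0$. Otherwise $\epsilon(J)\ge1/(h-1)$.

If $J$ is tight, every addition raises the rank by exactly $h-1$. The circuits used then have size $h$, and their spans form a direct sum. Hence $|J|\in\{h,2h,\dots,qh\}$, and a chain has at most $q$ distinct tight members.

A chain is determined by the list of its distinct nonempty members and their multiplicities $m_J$. The number of possible lists depends only on $K$, and

$$\nu=\frac R{h-1}+\sum_Jm_J\,\epsilon(J).$$

Fix a list, the value of $R$, and the multiplicities of the members that are not tight. There are at most $R^{q-1}$ choices for the remaining multiplicities, because each is at most $R$ and the last is determined by the others. Summing over the multiplicities of the members that are not tight gives a product of convergent geometric series. The total weight is therefore at most

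$$Ce^{-u}\sum_{R\ge u}R^{q-1}e^{-R/(h-1)}\le C\pi_+(u).$$

*Step 2: a volume bound.* For a chain, let

$$W=\{z:|z|\le1,\ |v_i\cdot z|\le e^{-a_i}\text{ for all }i\}.$$

Choose an orthonormal basis $\omega_1,\dots,\omega_d$ such that, for every $k$, its first $\operatorname{rk}J_k$ vectors span the same space as the normals in $J_k$. Put $m_l=\#\{k:\operatorname{rk}J_k\ge l\}$. Each $v_i$ is a combination of vectors $\omega_l$ with $m_l\ge a_i$. Hence $W$ contains the box $\{z:|\omega_l\cdot z|\le e^{-m_l}/d\text{ for all }l\}$. Since $\sum_lm_l=R$,

$$\operatorname{vol}W\ge ce^{-R}.\tag{17}$$

*Step 3: the chain of a sequence.* Take any maximizer $\hat\theta$. All observations are covered. Put

$$b_i=\min_t\sigma_{it},\qquad\delta_I=\sum_{i\in I}\xi_i^Ib_i,\qquad w_i=\min_{I\ni i}\delta_I,$$

where $I$ ranges over circuits.

The vectors $\xi^I$, extended by zeros, generate the cone $\{\xi\ge0:\sum_i\xi_iv_i=0\}$, since they span its extreme rays. The vector of facet areas belongs to this cone. Hence every facet lies in a circuit, and $w_i$ is well defined.

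By Farkas' lemma, the system $v_i\cdot z\le b_i-w_i$, $1\le i\le M$, is solvable if and only if $\sum_i\xi_i(b_i-w_i)\ge0$ for all $\xi$ in this cone. The condition holds for each generator $\xi^I$, because $w_i\le\delta_I$ for $i\in I$.

Let $z_0$ be a solution and replace $\hat\theta$ by $\hat\theta+\ell z_0$. This replaces $b_i$ by $b_i-v_i\cdot z_0\ge w_i\ge0$, so the new point is again a maximizer. By (4), the numbers $\delta_I$ and $w_i$ are unchanged. Let $c_0$ be the smallest of all the coefficients $\xi^I_i$, $i\in I$. Then $c_0b_i\le\delta_I$ for every $I\ni i$, so we now have

$$w_i\le b_i\le w_i/c_0.$$

For $1\le k\le u$, define $J_k=\{i:w_i\le c_0e^{-k}\}$. This is the union of the circuits with $\delta_I\le c_0e^{-k}$, so these sets form a chain. For this chain,

$$b_i\le e^{-a_i}\ \text{ if }a_i\ge1,\qquad b_i\ge c_0e^{-a_i-1}\ \text{ if }a_i<u.\tag{18}$$

*Step 4: covering the sequence.* Suppose that this chain has $R<u$. Then $J_u$ is empty, so $a_i<u$ for every $i$. By (18), the integrand in (9) equals one on $(c_0/e)W$. Thus (17) gives

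$$p_B(x^n)\ge ce^{-u}p^{(n)}_{\rm NML}(x^n).$$

Suppose instead that $R\ge u$. For $z\in W$ and $a_i\ge1$, (18) gives $|b_i-v_i\cdot z|\le2e^{-a_i}$. The integrand in (10) is therefore at least $\exp(\sum_ia_i)$ on $W$. By (17),

$$g_{j,\psi}(x^n)\ge ce^{\nu}p^{(n)}_{\rm NML}(x^n).$$

This component has weight $e^{-u-\nu}$ in $\mu_{j,u}$, which proves the lemma for $\lambda=\infty$.

### D.2 Finite Jumps

For $\tau\ge0$, let $L(\tau)$ be the number of pairs $(i,t)$ with $\sigma_{it}\le e^{-\tau}$. We first show that, for a constant $c_2>0$,

$$\frac{p_B(x^n)}{p^{(n)}_{\rm NML}(x^n)}\ge c_2\exp\Big(-d\tau-\frac{\kappa_+\lambda}{2d}L(\tau)\Big).\tag{19}$$

Restrict (9) to the ball $|z|\le e^{-\tau}$. Only the pairs counted by $L(\tau)$ can satisfy $v_i\cdot z>\sigma_{it}$ there, and each does so on at most half of the ball. Jensen's inequality gives (19) with $\kappa_+=d$.

If $K$ is a simplex, choose a facet $i$ that occurs in at most $L(\tau)/(d+1)$ of these pairs. Restrict the ball further to the cone $\{z:v_{i'}\cdot z\le0\text{ for all }i'\ne i\}$. This cone has nonempty interior, because the other $d$ normals form a basis. Only pairs involving facet $i$ contribute on it. This gives (19) with $\kappa_+=2d/(d+1)$.

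Now let $w\ge u$, to be fixed below, and put $\delta=e^{-w/d}$. For every $i$, take

$$\psi_i(s)=\max\Big\{1,\ \frac2{\max(|s|,2\delta)}\Big\},$$

so that $\Gamma=4M(1+w/d)+\ell e^{Mw/d}$.

If $p_B(x^n)\ge c_2e^{-w}p^{(n)}_{\rm NML}(x^n)$, we will rely on $p_B$ alone. Otherwise, (19) implies

$$L(\tau)\ge\frac{2d}{\kappa_+\lambda}(w-d\tau)\qquad(0\le\tau\le w/d).$$

For $|z|\le\delta$ we have $|\sigma_{it}-v_i\cdot z|\le2\max(\sigma_{it},\delta)$, and hence

$$\ln\psi_i(\sigma_{it}-v_i\cdot z)\ge\int_0^{w/d}\mathbf 1\{\sigma_{it}\le e^{-\tau}\}\,d\tau.$$

Summing over the pairs shows that, on the ball $|z|\le\delta$, the logarithm of the integrand in (10) is at least

$$\int_0^{w/d}L(\tau)\,d\tau\ge\frac{w^2}{\kappa_+\lambda}.$$

This ball has volume $ce^{-w}$. Thus, for a constant $B$ that does not depend on $w$,

$$\frac{g_{j,\psi}(x^n)}{p^{(n)}_{\rm NML}(x^n)}\ge\exp\Big(\frac{w^2}{\kappa_+\lambda}-B\big(1+w+\ell e^{Mw/d}\big)\Big).\tag{20}$$

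Fix $w=u+B\kappa_+\lambda/2$. Then $w^2/(\kappa_+\lambda)\ge u^2/(\kappa_+\lambda)+Bu$, and $\ell e^{Mw/d}\le C$ by (16). The right-hand side of (20) is therefore at least $c/\pi_+(u)$.

Take $\mu_{j,u}=\pi_+(u)\,g_{j,\psi}$. For every sequence, either $p_B\ge ce^{-u}p^{(n)}_{\rm NML}$ or $\mu_{j,u}\ge c\,p^{(n)}_{\rm NML}$. This completes the proof. ■
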